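# One Tail Layer Suffices: Exact Finite Mixtures of Normalizing Flows for Tame Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-Lipschitz normalizing flows cannot turn light tails into heavy ones. Heavy-tailed bases, coordinatewise tail layers and mixtures have all been proposed as remedies. We show that one combination of these ideas is exact on a large class of posteriors, which we call *tame*. These are built from real powers and exponentials of globally subanalytic functions. They include the posteriors of hierarchical models with Gaussian, Student, Gamma and logistic factors, provided that shape parameters are fixed and the other arguments are semialgebraic. Every tame density equals a finite mixture of flows of one form: a product base made from two fixed light-tailed laws, a bi-Lipschitz map, one coordinatewise exponential, and one Lipschitz additive autoregressive layer. Finitely many axis-wise slopes in the coordinates of this construction give the tail index of any prescribed subanalytic statistic. Neither Lipschitz map can be removed. Moreover, matching a Cauchy regression posterior up to constant factors, with $m$ observations in general position in dimension $d\ge2$, takes at least $\binom{m}{d-1}/(2d)$ distinct outer maps. The results concern representation and do not provide a training algorithm.

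## 1 Introduction

Variational inference replaces a posterior density $p$ by the best member $q$ of a tractable family. Extreme credible limits, the existence of moments and the stability of the importance weights $p/q$ all depend on the tails of $q$. Approximation in total variation or in Kullback–Leibler divergence does not control these quantities. It therefore matters whether the family contains a member with the right tails at all.

For normalizing flows the basic obstruction is well understood: a Lipschitz image of a light-tailed law is light-tailed (Jaini et al., 2020; Liang et al., 2022). Han, Hwang and Chang (2025) proposed StiCTAF, a stick-breaking mixture with a shared backbone in which each component has its own coordinatewise tail transform. The transforms are calibrated by the log–log slope of the unnormalized posterior along the coordinate axes.

Their proposal raises a structural question. Can the tails of a multivariate posterior be reduced to finitely many one-dimensional tails, one per component and coordinate? A posterior may carry its extreme mass on curved ridges, narrow into funnels, or be Gaussian across a ridge and polynomial along it. A coordinatewise layer describes none of this directly.

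This paper answers the question for tame posteriors (Definition 2.2) and makes three contributions.

First, every tame posterior is *exactly* a finite mixture of flows with one fixed tail layer,
$$p=\sum_{k=1}^K\pi_k\,(H_k\circ\exp\circ\,G_k)_\#\mu_k. \tag{1}$$
Here $G_k$ and $H_k$ are bi-Lipschitz, and $\mu_k$ is a product of exponential and Gompertz laws (Theorem 3.1). The target may mix light and heavy tails, vanish, be unbounded or have constrained support.

Second, we find coordinates in which axis-wise tail estimation is correct for tame posteriors. Slopes along straight rays do not in general determine marginal tail indices. Slopes along the axes of our charts do (Theorem 3.4).

Third, no ingredient of (1) can be dropped. The tail layer is needed because of the Lipschitz obstruction. Without $G_k$, the multivariate Student law cannot be matched (Theorem 4.1). The maps $H_k$ can be neither omitted nor shared, and their number cannot be bounded in terms of the dimension (Theorem 4.2).

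### 1.1 Related Works

One line of work uses product Student bases (Jaini et al., 2020; Laszkiewicz et al., 2022; Liang et al., 2022). Another appends a tail transform (TTF) to a Gaussian flow (Hickling & Prangle, 2024). The latter authors show that TTF produces tunable polynomial tails and retains universal approximation in the limit of unbounded capacity. Liang et al. (2023) propagate tail parameters through probabilistic programs, and Karakuş & Eyüpoğlu (2026) give explicit posterior tail indices for binary regression. To our knowledge, no exact finite representation with one tail layer has been published for a general class of posteriors.

The closest statistical precedent is singular learning theory. Watanabe (2009) uses resolution of singularities to obtain a large-sample standard form for posteriors on compact parameter sets. Bhattacharya et al. (2020) and Wei & Lau (2023) build variational families from that form. The resolution maps are not bi-Lipschitz, and the guarantees concern the asymptotic evidence gap. Our result is exact at a fixed data set, allows unbounded parameter spaces, and confines all non-Lipschitz behavior to one fixed layer.

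Our geometric tools are the preparation theorem (Parusiński, 1994; Lion & Rolin, 1997) and the Lipschitz cell decomposition of Pawłucki (2008). Rectilinearization without Lipschitz control is classical; see Cluckers & Miller (2013). The idea of preparing a function in several directions and then passing to Lipschitz cells comes from the work of Parusiński (1994), Valette (2005) and Nguyen & Valette (2016). Theorem 3.2 combines these ideas to obtain disjoint orthant charts that factor through a single exponential. The subdivision into cones is familiar from sector decomposition and tropical sampling (Borinsky, 2023). The transport step uses the constructions of Rosenblatt (1952) and Moser (1965).

## 2 Theoretical Background

### 2.1 Flows with One Tail Layer

Write $\Omega=(0,\infty)^d$. The function $\exp$ and inequalities between vectors are understood coordinatewise. A *bi-Lipschitz map of $\mathbb R^d$* is a bijection that is globally Lipschitz together with its inverse. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$.

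Two base densities on $(0,\infty)$ are used:
$$\text{exponential: } e^{-u},\qquad\qquad \text{Gompertz: } \exp(1+u-e^{u}).$$
Both are log-concave. The layer $\exp$ turns the first into a Pareto law and the second into a shifted exponential law. They thus supply the heavy and the light coordinates.

**Definition 2.1 (Additive autoregressive layer).** This is a map $x=H(y)$ given by
$$x_{\sigma(i)}=\theta_i\big(x_{\sigma(1)},\dots,x_{\sigma(i-1)}\big)+\varepsilon_iy_i,\qquad i=1,\dots,d,$$
where $\sigma$ is a permutation, $\varepsilon_i\in\{\pm1\}$, and each $\theta_i$ is globally Lipschitz.

Such a layer is bi-Lipschitz, has an explicit inverse and preserves Lebesgue measure.

### 2.2 Tame Posteriors

*Subanalytic* always means globally subanalytic, that is, definable in the real field with restricted analytic functions. The class is closed under Boolean operations, projections and composition. It contains all semialgebraic functions, such as polynomials, quotients, roots, maxima, and ReLU networks viewed as functions of their weights. A subanalytic set with empty interior is Lebesgue-null, and so is the boundary of any subanalytic set.

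**Definition 2.2 (Tame density).** A *tame term* is a function
$$\mathbf 1_A(x)\;\Psi\big(b_1(x),\dots,b_n(x)\big)\;\prod_{j=1}^{n'}f_j(x)^{c_j}\;e^{-R(x)}. \tag{2}$$
Here $A\subset\mathbb R^d$ and $b_i,f_j,R:\mathbb R^d\to\mathbb R$ are subanalytic, the $b_i$ are bounded, $f_j>0$ on $A$, $c_j\in\mathbb R$, and $\Psi:\mathbb R^n\to(0,\infty)$ is smooth. A probability density is *tame* if it is almost everywhere a finite sum of tame terms.

Products of tame terms are tame terms, so a proper posterior is tame whenever its factors are finite sums of tame terms. This covers Gaussian, Laplace, Student, Gamma, inverse-Gamma, Beta and Wishart factors with fixed shape parameters and semialgebraic arguments, locations and scales. It also covers finite mixtures of these.

Logistic factors with a semialgebraic argument $t$ are covered too. Indeed,
$$(1+e^{-t})^{-1}=e^{-\max(-t,0)}(1+e^{1-1/b})^{-1},\qquad b=(1+|t|)^{-1},$$
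and $e^{1-1/b}$ extends smoothly by zero to $b\le0$.

Examples of tame posteriors therefore include horseshoe regression in hierarchical form, logistic regression with Cauchy priors, and Bayesian ReLU networks with Gaussian or Student priors and noise. Log-normal factors, log links and unknown shape exponents are in general not covered.

We use two published results.

**Theorem 2.1 (Preparation; Parusiński, 1994; Lion & Rolin, 1997; in the form of Cluckers & Miller, 2011, Theorem 2.4).** *Let $\mathcal F$ be a finite set of subanalytic functions of $x=(x',x_d)\in\mathbb R^d$. There is a finite subanalytic partition of $\mathbb R^d$ with the following property. For each piece $P$ with nonempty interior, there is a continuous subanalytic function $\eta$ on the projection of $P$, whose graph is disjoint from $P$, such that every $f\in\mathcal F$ can be written on $P$ as*
$$f=a_0(x')\,|x_d-\eta(x')|^{r_0}\,U(\varphi_1,\dots,\varphi_N),\qquad \varphi_j=a_j(x')\,|x_d-\eta(x')|^{r_j}. \tag{3}$$
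*The $a_j$ are subanalytic, the $r_j$ are rational, $\varphi$ is bounded on $P$, and $U$ is analytic and positive near the closure of $\varphi(P)$.*

**Theorem 2.2 (Pawłucki, 2008).** *Up to a nowhere dense subanalytic set, every open subanalytic subset of $\mathbb R^d$ is a finite disjoint union of connected open sets, each of which has, after a permutation of coordinates, the form*
$$\{x'\in B,\ \ \theta_-(x')<x_d<\theta_+(x')\}. \tag{4}$$
*Here $B$ is open and subanalytic, and each of the walls $\theta_-<\theta_+$ is either Lipschitz and subanalytic or identically infinite.*

## 3 Proposed Representation

### 3.1 Exact Finite Mixtures

**Theorem 3.1 (One tail layer suffices).** *Every tame density $p$ on $\mathbb R^d$ has a representation (1) with $K<\infty$ and positive weights $\pi_k$ summing to one, in which*

- *$\mu_k$ is a product of $d$ factors, each exponential or Gompertz;*
- *$G_k$ is a bi-Lipschitz map of $\mathbb R^d$;*
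- *$H_k$ is an additive autoregressive layer.*

*If $p$ is a single tame term, the components can be taken to live on pairwise disjoint open sets.*

Consequently, for a tame posterior, the evidence lower bound attains the log evidence on the family of all finite mixtures (1). Every global maximizer equals $p$, so its importance weights are constant. The weights $\pi_k$ fit the parameterization of Han et al. (2025): they are the expected weights of a truncated stick-breaking process with sticks $\mathrm{Beta}(\pi_k,\sum_{j>k}\pi_j)$, $k<K$.

### 3.2 Component-Wise Charts

The proof has a geometric step and a transport step. Both use the following class of functions.

**Definition 3.1 (Quasi-linear functions).** Let $\mathcal A$ be the set of functions on $\overline\Omega$ of the form
$$\psi(s)=F\big(e^{-l_1\cdot s},\dots,e^{-l_N\cdot s}\big),\qquad F\in C^\infty(\mathbb R^N),\quad l_j\in[0,\infty)^d.$$
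A function $m\cdot s+\psi(s)$ with $m\in\mathbb R^d$ and $\psi\in\mathcal A$ is *quasi-linear* with *slope* $m$.

**Definition 3.2 (Chart).** A *chart* is a map $\Phi=H\circ\exp\circ\,G$ restricted to $\Omega$. Here $H$ is an additive autoregressive layer and $G$ is a bi-Lipschitz map of $\mathbb R^d$. We require that on $\Omega$ the coordinates of $G$ be quasi-linear and $\det DG$ be constant.

**Theorem 3.2 (Lipschitz rectilinearization).** *Let $\mathcal F$ be a finite set of subanalytic functions on $\mathbb R^d$. There are finitely many charts whose images are disjoint and cover $\mathbb R^d$ up to a null set, with the following property. For every chart $\Phi$ and every $f\in\mathcal F$, either $f\circ\Phi\equiv0$, or $f\circ\Phi=\pm e^L$ with $L$ quasi-linear.*

In these charts a tame term has a single normal form.

**Lemma 3.1 (Normal form).** *Given an integrable tame term (2), apply Theorem 3.2 to a family containing $\mathbf 1_A$, the $b_i$, the $f_j$, $R$ and $R\pm1$. On each chart, the pullback of the term, including the Jacobian, is either zero or*
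$$\rho(s)=\exp\big\{-a\cdot s+\psi(s)-e^{\,m\cdot s+\chi(s)}\big\}, \tag{5}$$
*where $\psi,\chi\in\mathcal A$, $m\ge0$, and $a_i>0$ whenever $m_i=0$.*

We call the coordinates with $m_i=0$ *heavy* and the others *light*. The light coordinates are strongly dependent, and $\chi$ cannot be neglected because it sits inside a double exponential. Nevertheless, a bi-Lipschitz map removes all the dependence.

**Theorem 3.3 (Transport).** *Every probability density on $\Omega$ of the form (5) equals $N_\#\mu$ for a bi-Lipschitz map $N$ of $\mathbb R^d$ with $N(\Omega)=\Omega$. Here $\mu$ is the product law that is exponential in the heavy coordinates and Gompertz in the light ones.*

### 3.3 Tail Estimation

Han et al. (2025) estimate a directional tail index by the log–log decay rate of $p$ along a ray, minus one. When $d\ge2$, this need not be the index of the projection in their Definition 2.2. For the $d$-variate Student law with $\nu$ degrees of freedom, the estimator tends to $\nu+d-1$, whereas every projection has index $\nu$. Their consistency theorem should therefore be read as a statement about the restriction of $p$ to the ray.

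Using more rays does not help. Let $p_0$ be the bivariate Student density with $\nu$ degrees of freedom. Let $p_1$ be its equal-weight mixture with $t_\gamma(x_1)\,\mathcal N(x_2;x_1^2,1)$, where $\gamma<\nu$. Both are tame, and $p_1/p_0\to1/2$ along every ray. Yet $X_1$ has index $\nu$ under $p_0$ and index $\gamma$ under $p_1$.

The component-wise, axis-wise procedure becomes exact in the charts. Let $p$ be tame and let $g$ be a subanalytic statistic, for example $g(x)=\langle u,x\rangle$. Apply Lemma 3.1 to each term of $p$, with $g$ added to the family. Let $(\Phi_k,\rho_k)$ run over the charts on which $\rho_k\ne0$ and $g\circ\Phi_k>0$. For $s\in\Omega$ define
$$\xi_{k,i}=-\lim_{t\to\infty}\frac{\log\rho_k(s+te_i)}{t},\qquad \beta_{k,i}=\lim_{t\to\infty}\frac{\log g(\Phi_k(s+te_i))}{t}.$$
These slopes do not involve the normalizing constant of $p$.

**Theorem 3.4 (Tail index from axis-wise slopes).** *The limits exist, do not depend on $s$, and satisfy $\xi_{k,i}\in(0,\infty]$ and $\beta_{k,i}\in\mathbb R$. Put*
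$$\alpha=\min\{\xi_{k,i}/\beta_{k,i}:\ \beta_{k,i}>0\},\qquad\min\emptyset=\infty.$$
*If $\alpha<\infty$, then for $X\sim p$,*
$$\Pr(g(X)>r)\asymp r^{-\alpha}(\log r)^{\ell-1}\qquad(r\to\infty),$$
*where $\ell$ is the largest number of indices $i$ that attain $\alpha$ within one chart. If $\alpha=\infty$, this probability decays faster than every power of $r$.*

Power-logarithmic asymptotics are classical for subanalytic integrals (Comte et al., 2000), and the formula parallels the one for Watanabe's learning coefficient. The additional point here is that the same charts define the flow and yield the index.

## 4 Benchmark Targets

We examine three targets analytically. The first illustrates the construction. The other two show that the architecture cannot be reduced.

### 4.1 Normal–Inverse-Gamma Distribution

Let $X_1\sim\text{Inv-Gamma}(\gamma,1)$ and $X_2\mid X_1\sim\mathcal N(0,X_1)$. Eight charts suffice, two for each row below.

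| $\Phi(s)$ | $\log\rho(s)$, up to a constant | $(\xi_1,\xi_2)$ |
|---|---|---|
| $(e^{s_1},\ \pm e^{s_1/2+s_2})$ | $-\gamma s_1+s_2-e^{-s_1}-\tfrac12e^{2s_2}$ | $(\gamma,\infty)$ |
| $(e^{s_1},\ \pm e^{s_1/2-s_2})$ | $-\gamma s_1-s_2-e^{-s_1}-\tfrac12e^{-2s_2}$ | $(\gamma,1)$ |
| $(e^{-s_1},\ \pm e^{-s_2})$ | $(\gamma+\tfrac12)s_1-s_2-e^{s_1}(1+\tfrac12e^{-2s_2})$ | $(\infty,1)$ |
| $(e^{-s_1},\ \pm e^{s_2})$ | $(\gamma+\tfrac12)s_1+s_2-e^{s_1+2s_2}(\tfrac12+e^{-2s_2})$ | $(\infty,\infty)$ |

Theorem 3.4 gives index $\gamma$ for $X_1$ and $2\gamma$ for $X_2$. This agrees with the Student marginal of $X_2$. Along a straight ray in the $x_2$ direction the density is Gaussian, so the ray estimator would classify $X_2$ as light-tailed.

### 4.2 Multivariate Student Target

Without the inner map, a component is a bi-Lipschitz image of a product law. We allow arbitrary product densities. This includes the product Student bases of Section 1.1 and any coordinatewise transform of a diagonal Gaussian.

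**Theorem 4.1 (The inner map is necessary).** *Let $d\ge2$ and $p(x)\propto(1+|x|^2/\nu)^{-(\nu+d)/2}$, so that $\Pr_p(|X|>r)\asymp r^{-\nu}$. Let $q$ be a finite mixture of bi-Lipschitz images of product densities.*

1. *If $q\lesssim p$, then $\Pr_q(|X|>r)=O(r^{-(\nu+d-1)})$.*
2. *If $\int p^2/q<\infty$, then $r^{2\nu/d}\Pr_q(|X|>r)\to\infty$.*

*In particular, if $\Pr_q(|X|>r)=O(r^{-\nu})$, then $\int p^2/q=\infty$.*

For this target, such a mixture cannot have both tail probabilities of the right order and importance weights of finite variance.

### 4.3 Cauchy Regression

Let $m\ge d\ge2$, and let $\zeta_1,\dots,\zeta_m\in\mathbb R^d$ be covariates of which any $d$ are linearly independent. With responses $o_j$, standard Cauchy errors and a flat prior, the posterior is the tame density
$$p(x)\propto\prod_{j=1}^m\big(1+(\zeta_j\cdot x-o_j)^2\big)^{-1}. \tag{6}$$
Besides $\exp$, we allow the TTF layer of Hickling & Prangle (2024). It acts on each coordinate, with separate parameters $\tau_0\in\mathbb R$ and $\sigma,\lambda_\pm>0$, by
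$$\tau(z)=\tau_0\pm\frac{\sigma}{\lambda_\pm}\Big[\operatorname{erfc}\big(|z|/\sqrt2\big)^{-\lambda_\pm}-1\Big],\qquad\pm=\operatorname{sign}z .$$

**Theorem 4.2 (Many outer maps are necessary).** *Let $q=\sum_{k\le K}\pi_k(H_k\circ T_k\circ G_k)_\#\mu_k$ be a finite mixture. Suppose that $G_k$ and $H_k$ are bi-Lipschitz maps of $\mathbb R^d$, that each $T_k$ is $\exp$ or a TTF layer, and that each $\mu_k$ is a product of standard Gaussian, exponential or Gompertz laws. If $q\asymp p$ almost everywhere, with $p$ as in (6), then the number of distinct maps among $H_1,\dots,H_K$ is at least*
$$\frac1{2d}\binom m{d-1}.$$

A mixture whose components share a bi-Lipschitz backbone has only one outer map, whether the TTF layers precede or follow the backbone. It therefore cannot match (6) up to constants even for $d=2$ and $m=5$, however many components it has. For $d=10$ and $m=20$, at least $8398$ outer maps are needed.

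## 5 Conclusion

For tame posteriors, the multivariate tail problem does reduce to finitely many one-dimensional ones. One fixed exponential layer removes the Lipschitz obstruction exactly, provided that each mixture component has its own bi-Lipschitz map on each side of it.

The representation is an existence result. Its maps are general Lipschitz functions rather than finite networks, and its components have restricted supports. We give no upper bound on $K$ or on the Lipschitz constants, and no guarantee for approximate maximizers of the evidence lower bound. Two problems remain open: learning the charts that carry the dominant tails, and treating unknown shape exponents such as those in the wind-speed model of Han et al. (2025).

# Supplementary Material

## A Theoretical Details

### A.1 Calculus of Quasi-Linear Functions

**Lemma A.1.**

1. *$\mathcal A$ is an algebra of bounded functions. It is closed under partial derivatives and under substitutions $s\mapsto Ms$ with $M$ entrywise nonnegative. Each $\psi\in\mathcal A$ satisfies $|\partial_i\psi(s)|\le Ce^{-cs_i}$ for some $C,c>0$.*
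2. *If $\psi_1,\dots,\psi_n\in\mathcal A$ and $U$ is smooth near the closure of their joint range, then $U(\psi_1,\dots,\psi_n)\in\mathcal A$.*
3. *If $L$ is quasi-linear and bounded above, then its slope is $\le0$ and $e^L\in\mathcal A$.*
4. *If $L_1,L_2$ are quasi-linear with slopes $m_1\ge m_2$, then $\log(e^{L_1}+e^{L_2})$ is quasi-linear.*

*Proof.* (1) The arguments of $F$ lie in $[0,1]$, and $M^\top l_j\ge0$. Moreover $\partial_i\psi=-\sum_jl_{j,i}\,e^{-l_j\cdot s}\,\partial_jF$ and $l_j\cdot s\ge l_{j,i}s_i$.

(2) Multiply $U$ by a smooth cutoff equal to one on the compact closure of the range.

(3) A positive entry of the slope $m$ would make $L$ unbounded above. Hence $e^{m\cdot s}\in\mathcal A$, and $e^\psi\in\mathcal A$ by (2).

(4) The function equals $L_1+\log(1+e^{L_2-L_1})$. Apply (3) and (2). ∎

### A.2 Proof of Theorem 3.2

We use induction on $d$. For $d=0$ all functions are constants and there is nothing to prove.

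*Step 1 (Prepared bands with Lipschitz walls).* Apply Theorem 2.1 $d$ times, with each coordinate in turn as the last variable. Take the common refinement of the $d$ partitions, and apply Theorem 2.2 to the interior of each piece. Up to a null set, $\mathbb R^d$ is now a finite disjoint union of bands (4). Whichever coordinate is last in a given band, every $f\in\mathcal F$ has a representation (3) on that band with respect to that coordinate.

Fix a band. It is connected and misses the graph of $\eta$, so $x_d-\eta$ has constant sign on it. After reflecting $x_d$ if necessary, we have $\eta\le\theta_-$ on $B$. In particular $\theta_-$ is finite. Permutations and reflections will be absorbed into $H$. Put
$$\delta=\theta_--\eta\ge0,\qquad w=\begin{cases}(\theta_+-\theta_-)/2,&\theta_+<\infty,\\ 1,&\theta_+\equiv\infty.\end{cases}$$

Cut the band along the graph of $\theta_-+w$, and parameterize the two parts by $x'\in B$ and $s_d>0$ as follows:

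| Part | $x_d$ | $x_d-\eta$ |
|---|---|---|
| lower | $\theta_-+we^{-s_d}$ | $\delta+we^{-s_d}$ |
| upper, $\theta_+<\infty$ | $\theta_+-we^{-s_d}$ | $\delta+w(2-e^{-s_d})$ |
| upper, $\theta_+\equiv\infty$ | $\theta_-+we^{s_d}$ | $\delta+we^{s_d}$ |

In each case $x_d=\theta(x')+\varepsilon\,w(x')e^{\varepsilon's_d}$, where $\theta$ is a Lipschitz wall and $\varepsilon,\varepsilon'\in\{\pm1\}$. The center $\eta$ need not be Lipschitz. It enters only through $\delta$.

*Step 2 (Induction).* Apply the theorem in dimension $d-1$ to $\mathbf 1_B$, $\delta$, $w$ and all the coefficients $a_j$ in (3), extended by zero outside $B$. Each resulting chart $\Phi'=H'\circ\exp\circ\,G'$ has its image inside $B$ or disjoint from $B$. Keep those of the first kind.

The function $\lambda=\log w\circ\Phi'$ is quasi-linear, hence Lipschitz on the orthant. Extend $\lambda$ and $\theta$ to Lipschitz functions on $\mathbb R^{d-1}$ and set
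$$G(s)=\big(G'(s'),\ \lambda(s')+\varepsilon's_d\big),\qquad H(y)=\big(H'(y'),\ \theta(H'(y'))+\varepsilon y_d\big).$$
Then $G$ is bi-Lipschitz. On $\Omega$ it has quasi-linear coordinates and constant determinant. The map $H$ is an additive autoregressive layer.

Thus $\Phi=H\circ\exp\circ\,G$ is a chart. Its image is exactly the portion of the chosen part that lies over the image of $\Phi'$. By Fubini's theorem, these disjoint images cover the band up to a null set.

*Step 3 (Ordering the slopes).* By the table and Lemma A.1(2),
$$(x_d-\eta)\circ\Phi=\delta\circ\Phi'+e^{L_2}$$
with $L_2$ quasi-linear. If $\delta\circ\Phi'\equiv0$, the logarithm of this function is quasi-linear.

Otherwise $\delta\circ\Phi'=e^{L_1}$ with $L_1$ quasi-linear. Let $m_1,m_2$ be the two slopes. Triangulate $\overline\Omega$ into finitely many simplicial cones, on each of which $(m_1-m_2)\cdot s$ does not change sign. The interior of such a cone is $M\Omega$ for an invertible, entrywise nonnegative matrix $M$.

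Replace $\Phi$ by the maps $\Phi\circ M$. They are charts by Lemma A.1(1), and their images partition that of $\Phi$ up to a null set. The new slopes $M^\top m_1$ and $M^\top m_2$ are ordered coordinatewise. By Lemma A.1(4), $\log(x_d-\eta)$ is quasi-linear in each new chart.

*Step 4 (The units).* In each chart, the leading factor of (3) and every $\varphi_j$ is now either zero or $\pm e^L$ with $L$ quasi-linear. The $\varphi_j$ are bounded, so they belong to $\mathcal A$ by Lemma A.1(3). Hence $\log U(\varphi)\in\mathcal A$ by Lemma A.1(2). Every $f\in\mathcal F$ therefore has the required form. ∎

### A.3 Proof of Lemma 3.1

The function $\mathbf 1_A\circ\Phi$ is constant. Suppose it equals one. Since $H$ preserves Lebesgue measure and $\det DG$ is constant, the Jacobian factor is a constant times $\exp\sum_iG_i(s)$. The functions $\log f_j\circ\Phi$ are quasi-linear. Also $\log\Psi(b\circ\Phi)\in\mathcal A$ by Lemma A.1(2) and (3). Therefore
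$$\rho=\exp\{-a\cdot s+\psi-R\circ\Phi\},\qquad\psi\in\mathcal A.$$

The functions $R\pm1$ have constant sign on the chart. Hence either $|R|\le1$ throughout the chart or $|R|>1$ throughout it.

In the first case $R\circ\Phi\in\mathcal A$. We absorb it into $\psi$ and obtain (5) with $m=0$ and $\chi=0$.

In the second case $R\circ\Phi=\pm e^{m\cdot s+\chi}$, and $m\ge0$ by Lemma A.1(3) applied to $1/|R|$. If $m=0$, we absorb $R\circ\Phi$ as before. If some $m_j>0$, the sign must be $+$. Otherwise $\rho$ would tend to infinity along the tube $\{s\in\Omega:s_l<1\text{ for }l\ne j\}$, contradicting integrability.

Finally, if $m_i=0$, then $\rho\asymp e^{-a_is_i}$ on the corresponding tube in direction $e_i$. Integrability gives $a_i>0$. ∎

### A.4 Proof of Theorem 3.3

Call a bi-Lipschitz bijection $N$ of $\overline\Omega$ *face-preserving* if $N_i(s)=0$ exactly when $s_i=0$. These maps form a group. Each of them extends to $\mathbb R^d$ by
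$$s\mapsto\big(\operatorname{sign}(s_i)\,N_i(|s_1|,\dots,|s_d|)\big)_{i\le d}.$$
The extension is continuous and is Lipschitz on every closed orthant, so it is globally Lipschitz. The same holds for its inverse. It therefore suffices to push $\rho$ to $\mu$ by a face-preserving map.

#### A.4.1 The light coordinates

Write $s=(v,w)$ with $w\in[0,\infty)^n$ and $n\ge1$. Use polar coordinates $w=r\omega$, $|\omega|=1$. All constants below are uniform in $v$ and $\omega$.

A function $\kappa=e^{-W}$ on $\overline\Omega$ is a *steep kernel* if $\int\kappa(v,w)\,dw=1$ for all $v$ and the following hold:

- **(K1)** $W$ is $C^1$, and $W$ and $\nabla W$ are bounded on $\{r\le r'\}$ for every $r'$.
- **(K2)** For some $r_0$, we have $W\ge1$ and $\partial_rW\asymp|\nabla W|\asymp W$ on $\{r\ge r_0\}$.

The gradients are taken in all variables. These conditions imply $\log W\asymp r$ for large $r$. Define
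$$g(r)=\kappa(v,r\omega)\,r^{n-1},\qquad T(r)=\int_r^\infty g,\qquad F(r)=\int_0^rg,\qquad M(v,\omega)=T(0).$$
By dominated convergence, the *ray mass* $M$ is $C^1$ with bounded gradient, and $M\asymp1$.

**Lemma A.2.** *If two steep kernels $\kappa$ and $\tilde\kappa$ have the same ray mass, then a face-preserving map that fixes $v$ pushes $\kappa(v,\cdot)$ to $\tilde\kappa(v,\cdot)$ for every $v$.*

*Proof.* We first record estimates that hold for any steep kernel. Choose $r_1$ large. For $r\ge r_1$, condition (K2) gives
$$-g'\asymp Wg,\qquad-(rg)'\asymp rWg,\qquad|\nabla_vg|\lesssim Wg,\qquad|\nabla_\omega g|\lesssim rWg.$$
Since $W$ increases along the ray,
$$T(r)\le W(r)^{-1}\int_r^\infty Wg\lesssim g(r)/W(r).$$
On the interval $[r,r+1/W(r)]$, both $W$ and $g$ vary by bounded factors. This gives the reverse inequality. Integrating the two gradient bounds as well, we obtain, for $r\ge r_1$,
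$$g\asymp WT,\qquad-\log T\asymp W,\qquad|\nabla_vT|\lesssim g,\qquad|\nabla_\omega T|\lesssim rg. \tag{7}$$
On any bounded range of $r$, condition (K1) gives
$$g\asymp r^{n-1},\qquad F\asymp r^n,\qquad|\nabla_vF|+|\nabla_\omega F|\lesssim rg. \tag{8}$$

Define $\tilde r(v,\omega,r)$ by $\tilde T(\tilde r)=T(r)$. Because the ray masses agree, this is equivalent to $\tilde F(\tilde r)=F(r)$. The map $(v,r\omega)\mapsto(v,\tilde r\omega)$ is a bijection, preserves faces, and pushes $\kappa$ to $\tilde\kappa$ ray by ray.

Choose $r_2\ge r_1$ so that $r\ge r_2$ forces $\tilde r\ge r_1$. For $r\ge r_2$, (7) yields $W(r)\asymp\tilde W(\tilde r)$, and hence
$$\tilde r\asymp r,\qquad\tilde g(\tilde r)\asymp g(r).$$
For $r\le r_2$, the tail $T(r)$ is bounded below, so $\tilde r$ is bounded. The same two relations then follow from (8).

Now differentiate implicitly, using $T$ for $r\ge r_2$ and $F$ for $r\le r_2$. This gives
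$$\partial_r\tilde r=g(r)/\tilde g(\tilde r)\asymp1,\qquad|\nabla_v\tilde r|\lesssim1,\qquad|\nabla_\omega\tilde r|\lesssim r.$$
Together with $\tilde r\asymp r$, these estimates bound the derivative of the map on the convex set $\Omega$. The map is continuous on $\overline\Omega$, so it is Lipschitz there. Exchanging the two kernels shows that its inverse is Lipschitz too. ∎

**Lemma A.3.** *The conclusion of Lemma A.2 holds for any two steep kernels $\kappa$ and $\kappa_*$.*

*Proof.* *Step 1 (Matching the ray masses).* Let $M$ be the ray mass of $\kappa$. Choose a nonzero smooth function $\phi:(0,\infty)\to[0,1]$ with compact support such that
$$I(v,\omega):=\int\kappa_*(v,r\omega)(1-\phi(r))\,r^{n-1}dr\le\tfrac12\inf M$$
for all $v$ and $\omega$. Put
$$c(v,\omega)=\frac{M-I}{\int\kappa_*\,\phi\,r^{n-1}dr},\qquad\tilde\kappa=\kappa_*\,(1-\phi+c\,\phi).$$
Then $c\asymp1$, and $c$ is $C^1$ with bounded gradient. Hence $\tilde\kappa$ is a steep kernel with ray mass $M$. Lemma A.2 transports $\kappa$ to $\tilde\kappa$.

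*Step 2 (A compactly supported correction).* The difference $h_0=\tilde\kappa-\kappa_*$ is $C^1$, and it is bounded together with its gradient. It vanishes for $w$ outside a fixed cube $[0,L]^n$, and $\int h_0\,dw=0$ for every $v$.

Take a smooth probability density $\vartheta$ with compact support in $(0,L)$. For $j=1,\dots,n$ set
$$h_j=\vartheta(w_1)\cdots\vartheta(w_j)\int h_0\,dw_1\cdots dw_j,\qquad E_j=\int_0^{w_j}(h_{j-1}-h_j)\,dw_j .$$
We have $h_n=0$ and $\int_0^\infty(h_{j-1}-h_j)\,dw_j=0$. Therefore $\operatorname{div}_wE=h_0$, the field $E$ vanishes outside the cube, and $E_j=0$ on $\{w_j=0\}$. Moreover $E$ and its first derivatives are bounded.

For $t\in[0,1]$ put $\kappa_t=\tilde\kappa-th_0$ and $V_t=E/\kappa_t$. As $\kappa_t$ is bounded below on the cube, $V_t$ is $C^1$ and uniformly Lipschitz in $(v,w)$. It is tangent to the faces and satisfies
$$\partial_t\kappa_t+\operatorname{div}_w(\kappa_tV_t)=0.$$
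The time-one flow of $\dot w=V_t(v,w)$, $\dot v=0$ thus pushes $\tilde\kappa$ to $\kappa_*$. It is bi-Lipschitz by Grönwall's inequality, and it is face-preserving. ∎

#### A.4.2 Completion of the proof

Let $v$ denote the heavy coordinates of (5) and $w$ the light ones. After a positive diagonal rescaling, $a_i=1$ for heavy $i$ and $m_j=1$ for light $j$. Then
$$\rho(v,w)=e^{-\sum v_i}\,Z(v)\,e^{-W(v,w)},\qquad W=e^{\sum w_j+\chi}+a'\cdot w-\psi+\log Z,$$
where $a'$ collects the light entries of $a$, and $Z$ is defined by $\int e^{-W}dw=1$. By dominated convergence, $Z\asymp1$ and $Z$ is $C^1$ with bounded gradient. If there are no light coordinates, take $Z=\rho\,e^{\sum v_i}$, which has the same properties, and skip the next paragraph.

*Light coordinates.* The kernel $e^{-W}$ satisfies (K1). For (K2), Lemma A.1(1) gives
$$|\partial_r\chi|\le\frac Cr\sum_jw_je^{-cw_j}=O(1/r),$$
while $\partial_r\sum_jw_j=\sum_j\omega_j\ge1$. Hence $\partial_rW\asymp|\nabla W|\asymp W\asymp e^{\sum w_j}$ for large $r$. The product Gompertz kernel has potential $W_*=\sum_j(e^{w_j}-w_j-1)$. It is steep as well, since $\partial_rW_*\asymp|\nabla W_*|\asymp W_*\asymp e^{\max_jw_j}$ for large $r$. By Lemma A.3, a face-preserving map that fixes $v$ makes $w$ product Gompertz and independent of $v$.

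*Heavy coordinates.* It remains to treat the density $e^{-\sum v_i}Z(v)$. Put
$$Z_i(v_{\le i})=\int Z(v)\,e^{-\sum_{j>i}v_j}\,dv_{>i},\qquad S_i(v_{\le i})=\int_0^\infty Z_i(v_{<i},v_i+t)\,e^{-t}dt.$$
These functions are $\asymp1$ and have bounded gradients. Minus the logarithm of the conditional survival function of $v_i$ given $v_{<i}$ is
$$u_i=v_i-\log S_i(v_{<i},v_i)+\log S_i(v_{<i},0).$$
By Rosenblatt's construction, the $u_i$ are independent standard exponential variables.

The map $v\mapsto u$ is a triangular bijection of the closed orthant and preserves faces. Its derivative is bounded, with diagonal entries $Z_i/S_i\asymp1$. The inverse derivative is therefore bounded too, and convexity of the orthant shows that the map is bi-Lipschitz.

Composing the rescaling with these two maps pushes $\rho$ to $\mu$. We take $N$ to be the inverse of the composition. ∎

### A.5 Proof of Theorem 3.1

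Each term of $p$ is nonnegative and therefore integrable. By Theorem 3.2 and Lemma 3.1,
$$p=\sum_k(\Phi_k)_\#(\rho_k\,ds).$$
This is a finite sum in which $\Phi_k=H_k\circ\exp\circ\,\bar G_k$ is a chart and $\rho_k$ has the form (5). Let $\pi_k=\int\rho_k$. Theorem 3.3 gives $\rho_k/\pi_k=(N_k)_\#\mu_k$, so (1) holds with $G_k=\bar G_k\circ N_k$. If there is only one term, the open sets $\Phi_k(\Omega)$ are disjoint. ∎

### A.6 Proof of Theorem 3.4

Fix a chart and drop the index $k$. Since $\log g\circ\Phi$ is quasi-linear, $\beta$ is its slope and $\log g\circ\Phi=\beta\cdot s+O(1)$.

In (5), the term $e^{m\cdot s+\chi}$ stays bounded along a ray in a heavy direction and grows exponentially along a ray in a light direction. Thus $\xi_i=a_i$ for heavy $i$, and $\xi_i=\infty$ for light $i$.

Because $\psi$ and $\chi$ are bounded, $\rho$ lies between constant multiples of two probability densities of the following kind. The heavy coordinates are independent exponentials with rates $a_i$. The light coordinates are independent of them and have all exponential moments. Under either density,
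$$\beta\cdot s=S+Y,\qquad S=\sum_{i\text{ heavy},\ \beta_i>0}\beta_is_i,$$
where $Y$ is independent of $S$ and $\mathbb Ee^{\lambda Y}<\infty$ for all $\lambda>0$.

If the sum defining $S$ is empty, $\Pr(\beta\cdot s>t)$ decays faster than every exponential.

Otherwise $S$ is a sum of independent exponentials with rates $\xi_i/\beta_i$. Let $\alpha'$ be the smallest rate and $\ell'$ its multiplicity. Then $\Pr(S>t)\asymp(1+t)^{\ell'-1}e^{-\alpha't}$ for $t\ge0$. The sum $S+Y$ has a tail of the same order. The lower bound follows from $\Pr(Y>-C)>0$ for some $C$. The upper bound follows by conditioning on $Y$ and using $\mathbb E[(1+|Y|)^{\ell'-1}e^{\alpha'Y}]<\infty$.

Put $t=\log r+O(1)$ and sum over the finitely many charts. ∎

### A.7 Proof of Theorem 4.1

Write $q=\sum_k\pi_k(H_k)_\#\mu_k$, with $\pi_k>0$ and $\mu_k=\bigotimes_i\mu_{k,i}$. Bi-Lipschitz maps distort volumes, and the quantity $1+|x|$, by bounded factors.

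(1) If $q\lesssim p$, then $\mu_k$ has density $\lesssim(1+|y|)^{-\nu-d}$. Choose $L$ with $\mu_{k,j}([-L,L])>0$ for all $k$ and $j$. Then
$$\mu_{k,i}(|y_i|>r)\prod_{j\ne i}\mu_{k,j}([-L,L])\lesssim\int_r^\infty t^{-\nu-d}dt .$$
A union bound over $i$ and $k$ proves the claim.

(2) For $\delta>0$ let
$$D_r=\big\{x:\ r<|x|<2r,\ \ |(H_k^{-1}x)_i|>\delta r\ \text{ for all }k,i\big\}.$$
For $r\ge1$, the part removed from the annulus has volume at most $C\delta r^d$, with $C$ independent of $\delta$. Fixing $\delta$ small gives $\Pr_p(D_r)\gtrsim r^{-\nu}$.

By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_p(D_r)^2\le\Pr\nolimits_q(D_r)\int_{D_r}p^2/q .$$
The integral tends to zero, so $r^{2\nu}\Pr_q(D_r)\to\infty$.

On the other hand, independence gives, for some $\delta'>0$ and all large $r$,
$$\Pr\nolimits_q(D_r)\le\sum_k\pi_k\prod_i\mu_{k,i}(|y_i|>\delta r)\le\sum_k\pi_k\,\mu_k(|y|>\delta r)^d\lesssim\Pr\nolimits_q(|X|>\delta'r)^d .$$
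This proves (2). The last assertion follows because $2\nu/d\le\nu$. ∎

### A.8 Proof of Theorem 4.2

*Step 1 (Ridges).* Any $d-1$ of the hyperplanes $\zeta_j^\perp$ meet in a line, and distinct choices give distinct lines. Call the resulting $2\binom m{d-1}$ half-lines *ridges*. Put $\gamma=2(m-d+1)$.

At points within bounded distance of a ridge with $|x|\asymp r$, we have $p(x)\asymp r^{-\gamma}$. Conversely, suppose $|x|\asymp r$ and $p(x)\gtrsim r^{-\gamma}$. By general position, the $m-d+1$ largest values of $|\zeta_j\cdot x|$ are $\asymp r$. The other $d-1$ values must then be bounded, so $x$ lies within bounded distance of a ridge.

*Step 2 (Component densities).* Write $\Phi_k=H_k\circ T_k\circ G_k$, and let $\tau_{k,j}$ be the coordinates of $T_k$. For $u$ in the interior of the support of $\mu_k$ define
$$\tilde q_k(\Phi_k(u))=\mu_k(u)\Big/\prod_j\tau_{k,j}'\big(G_k(u)_j\big),$$
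and set $\tilde q_k=0$ elsewhere. The $k$th component has density $\asymp\tilde q_k$ almost everywhere. Hence $p\lesssim\max_k\tilde q_k$ almost everywhere. Also $\tilde q_k\lesssim p$ everywhere, because $\tilde q_k$ is continuous on the open set where it is positive.

For a TTF coordinate, the standard bounds on the Gaussian Mills ratio give
$$\tau'(z)\asymp(1+|z|)(1+|\tau(z)|),\qquad\log(2+|\tau(z)|)\asymp1+z^2. \tag{9}$$

Fix a ridge $\Gamma$. For each large integer $r$, choose an index $k$ and a point $x=\Phi_k(u)$ such that $x$ is within distance one of the point of $\Gamma$ with norm $r$, and $\tilde q_k(x)\gtrsim r^{-\gamma}$. Let $y=H_k^{-1}(x)$, and let $y_i$ be a coordinate of largest modulus. Then
$$\big|\log|y_i|-\log r\big|\le C_0,$$
where $C_0$ depends only on the maps $H_1,\dots,H_K$. Pass to a subsequence of $r$, common to all ridges, along which $k$ and $i$ depend only on $\Gamma$.

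*Step 3 (A cube that stays near the ridge).* Put $h=1$ if $T_k=\exp$, and $h=(\log r)^{-1/2}$ if $T_k$ is a TTF layer. Let $L\ge1$ be a constant, to be chosen in Step 5. Implicit constants in this step and the next may depend on $L$.

Let $D$ be the following axis-parallel cube of side $Lh$ with a vertex at $u$. Its $j$th edge points toward zero if $|u_j|>L$, and in the positive direction otherwise. Each base density is largest at zero and decreases away from it. Hence $D$ lies in the interior of the support, and $\mu_k\gtrsim\mu_k(u)$ on $D$.

Across $G_k(D)$, each coordinate varies by $O(h)$. Therefore $\tau_{k,j}'$ and $1+|\tau_{k,j}|$ vary by bounded factors. This is immediate for $\exp$. For TTF it follows from (9), which also shows that the coordinates of $G_k(u)$ are $O(1/h)$.

Consequently every $x'\in\Phi_k(D)$ satisfies $|x'|\asymp r$ and $p(x')\gtrsim\tilde q_k(x')\gtrsim r^{-\gamma}$. By Step 1 and connectedness, $\Phi_k(D)$ lies in a tube around $\Gamma$ of bounded width and length $O(r)$.

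*Step 4 (Only one coordinate is large).* We claim that $|y_j|=o(r)$ for $j\ne i$. Suppose instead that $|y_j|\gtrsim r$ along a subsequence. The set $G_k(D)$ contains an axis-parallel cube of side $\gtrsim h$. On this cube $\tau_{k,i}'$ and $\tau_{k,j}'$ are $\gtrsim r/h$. So $T_k(G_k(D))$ contains a planar square of side $\gtrsim r$, and hence $\gtrsim r^2$ points at mutual distance at least one.

The images of these points under $H_k$ are uniformly separated. But the tube contains only $O(r)$ uniformly separated points, a contradiction. By Step 3, the bound $|y_j'|=o(r)$ for $j\ne i$ then holds for all $y'\in T_k(G_k(D))$.

*Step 5 (Counting).* Let $\Lambda$ be a bi-Lipschitz constant of $G_k$. Then $G_k(D)$ contains a ball of radius $Lh/(2\Lambda)$. For large $r$ we have $|(\log|\tau_{k,i}|)'|\ge c/h$ on this ball, with $c>0$ independent of $L$. For TTF this follows from (9), because $\log|\tau_{k,i}|\sim\log r$ there.

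The values of $\log|y_i'|$ on $T_k(G_k(D))$ thus form an interval of length at least $cL/\Lambda$ that contains $\log|y_i|$. Choose $L$ so that $cL/\Lambda>2C_0$. The interval then contains $\log r-C_0$ or $\log r+C_0$. By Steps 3 and 4, one of the $4d$ points
$$H_k\big(\pm e^{\pm C_0}\,r\,e_j\big),\qquad j=1,\dots,d,$$
lies within distance $o(r)$ of $\Gamma$.

Each of these points has norm $\asymp r$, so for large $r$ it can be that close to at most one ridge. Every ridge must be accounted for in this way. The number of distinct outer maps is therefore at least $2\binom m{d-1}/(4d)$. ∎
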